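# A telescoping proof of the echelon inequalities for lot sizing with flexible production sequences

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Begnaud, Benjaafar and Miller (2009), the validity of their echelon inequalities for capacitated multi-level lot sizing with flexible production sequences. The assumptions are those of the original model: production is acyclic, each task has one output, and demands and inventories are non-negative. The proof truncates the echelon balance of each period at the demand that remains to be met, and adds the results. It needs no relaxation over subintervals and no case analysis of the setups. The same argument applies to several machines and, with modified coefficients, to acyclic systems whose tasks have several outputs.

**Keywords:** Lot sizing, echelon inventory, valid inequalities, subadditivity, integer programming

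## 1. Introduction

We consider a production system in which tasks convert items into other items, and in which known demands must be met on time over a finite horizon. Capacity is limited, and a task can run in a period only if it is set up in that period. Production sequences are *flexible*: several tasks, with different inputs, may yield the same item. The amount of a component contained in a finished unit therefore depends on how the unit was made.

Begnaud *et al.* (2009) deal with this ambiguity by crediting each unit with the least amount of the component that it could contain. Their main result (their Theorem 3) is that this accounting leads to a family of valid cuts, the *echelon inequalities*. Their proof first establishes a single-item relaxation with one covering constraint for each time interval. It then distinguishes two cases, according to whether some active setup has its coefficient determined by demand rather than by capacity. If one does, the interval is split at the earliest such setup.

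We show that the relaxation and the case analysis can both be removed. The idea is to count inventory only up to the demand that remains in the interval. This truncated inventory satisfies a one-period inequality whose setup coefficients are already those of the theorem, and the theorem is the sum of these inequalities.

The inequalities have a long ancestry. Echelon inventory is due to Clark and Scarf (1960), and the single-item prototypes of the cuts are the $(l,S)$ inequalities of Barany *et al.* (1984). Belvaux and Wolsey (2001) use echelon versions for fixed sequences, and Gaglioppa *et al.* (2008) use echelon inventory in a scheduling model with flexible sequences. Splitting at the earliest setup is the customary way to prove such inequalities; see, for example, Theorem 3 of Cárdenas-Barrón *et al.* (2020). Related cuts also follow from general theorems, each with a proof of its own. These include the dicut inequalities of Rardin and Wolsey (1993), the submodular inequalities of Wolsey (1989), which Atamtürk *et al.* (2017) make explicit on paths by minimum-cut recursions, and the sequential pairing scheme of Guan *et al.* (2007). The last is close in spirit to our argument, since it also builds a cut from a sequence of simpler inequalities.

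Our ingredients are known. The weights, and the observation that only tasks producing an item can raise its echelon inventory, come from Begnaud *et al.* (2009); we prove that observation again below. Applying a non-decreasing subadditive function to a constraint is a standard device (Nemhauser and Wolsey, 1988), and truncation is the instance behind coefficient reduction (Crowder *et al.*, 1983). Reserving stock for particular demands underlies the facility location formulation of Krarup and Bilde (1977), as well as the proof of Theorem 1 of Begnaud *et al.* Our contribution is to truncate the inventory variables along with the coefficients, at a level that changes with the period so that the inventory terms cancel. We are not aware of an earlier proof of this form.

Section 2 states the model. Section 3 proves the theorem and compares the proof with the original. Section 4 treats several machines and other weights, and Section 5 concludes.

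## 2. Description and model formulation

Let $R$ be a finite set of items and $N$ a finite set of tasks, and number the periods $1,\dots,T$. One run of task $i$ takes time $\alpha_i>0$, consumes $\rho^{i,h}\ge0$ units of item $h$ and yields $\sigma^{i,h}\ge0$ units of item $h$. Each task has exactly one *output*, that is, one item $g$ with $\sigma^{i,g}>0$. We write $O(g)=\{i\in N\mid\sigma^{i,g}>0\}$. Production is *acyclic*: the items can be ordered so that the inputs of every task precede its output. In period $t$, the capacity is $C_t\ge0$ and the demand for item $h$ is $d_t^h\ge0$.

The variables are the number of runs $x_t^i$, the setup indicator $y_t^i$ and the closing inventory $s_t^h$. Initial inventories satisfy $s_0^h\ge0$. The multi-level flexible production problem (MLFP) has the following constraints, for all $h\in R$, $i\in N$ and $t=1,\dots,T$:

$$s_t^h+d_t^h=s_{t-1}^h+\sum_{i\in N}(\sigma^{i,h}-\rho^{i,h})\,x_t^i, \tag{1}$$

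$$\sum_{i\in N}\alpha_i x_t^i\le C_t, \tag{2}$$

$$x_t^i\le\lfloor C_t/\alpha_i\rfloor\, y_t^i, \tag{3}$$

$$x_t^i\in\mathbb Z_{\ge0},\qquad y_t^i\in\{0,1\},\qquad s_t^h\ge0. \tag{4}$$

An inequality is *valid* if every solution of (1)–(4) satisfies it. Costs play no part in validity, so we omit the objective.

## 3. Valid inequalities

### 3.1. Echelon inequalities

For an item $r$, the *minimum coefficients of transformation* are given by $\delta^{r,r}=1$ and

$$\delta^{r,g}=\min_{i\in O(g)}\frac{\sum_{h\in R}\delta^{r,h}\rho^{i,h}}{\sigma^{i,g}}\qquad(g\ne r), \tag{5}$$

with $\delta^{r,g}=0$ if $g\neq r$ and no task produces $g$. By acyclicity, this recursion defines non-negative numbers. The corresponding echelon inventory and echelon demand are

$$e_t^r=\sum_{h\in R}\delta^{r,h}s_t^h,\qquad D_{k,l}^r=\sum_{t=k}^l\sum_{h\in R}\delta^{r,h}d_t^h, \tag{6}$$

where $D_{l+1,l}^r=0$. Begnaud *et al.* (2009) write $\underline\delta$ and $\underline D$ for our $\delta$ and $D$, and call $e_t^r$ the lower-bound-on-echelon-inventory.

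Our only tool is the subadditivity of truncation. For $a,b,D\ge0$,

$$\min\{a+b,D\}\le\min\{a,D\}+\min\{b,D\}, \tag{7}$$

because the right-hand side either equals $a+b$ or is at least $D$. Repeated use gives the same bound for any finite sum of non-negative terms.

**Theorem 1** (Begnaud *et al.*, 2009, Theorem 3). *For every $r\in R$ and $1\le k\le l\le T$, every solution of the MLFP satisfies*

$$e_{k-1}^r+\sum_{t=k}^l\sum_{i\in O(r)}\min\left\{D_{t,l}^r,\left\lfloor\frac{C_t}{\alpha_i}\right\rfloor\sigma^{i,r}\right\}y_t^i\ \ge\ D_{k,l}^r. \tag{8}$$

**Proof.** Drop the superscript $r$ from $e$ and $D$, and put $u_t^i=\lfloor C_t/\alpha_i\rfloor\sigma^{i,r}$. Every task $i$ satisfies

$$\sum_{h\in R}\delta^{r,h}(\sigma^{i,h}-\rho^{i,h})\le\sigma^{i,r}. \tag{9}$$

This follows from $\delta^{r,r}=1$ if the output of $i$ is $r$, and from (5) otherwise. Hence adding Equations (1) with weights $\delta^{r,h}$, and then using (3), gives

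$$e_t+D_{t,t}\le e_{t-1}+\sum_{i\in O(r)}u_t^i\,y_t^i. \tag{10}$$

Let $v_t=\min\{e_t,D_{t+1,l}\}$ be the echelon inventory truncated at the remaining demand. For $k\le t\le l$,

$$
\begin{aligned}
v_t+D_{t,t}&=\min\{e_t+D_{t,t},\ D_{t,l}\}\\
&\le\min\Big\{e_{t-1}+\sum_{i\in O(r)}u_t^i\,y_t^i,\ D_{t,l}\Big\}&&\text{by (10)}\\
&\le v_{t-1}+\sum_{i\in O(r)}\min\{u_t^i,D_{t,l}\}\,y_t^i&&\text{by (7) and }y_t^i\in\{0,1\}.
\end{aligned}
\tag{11}
$$

Add (11) over $t=k,\dots,l$. The terms $v_k,\dots,v_{l-1}$ cancel, and since $v_l=0$ and $v_{k-1}\le e_{k-1}$, we obtain (8). ∎

When each item has at most one producing task, Theorem 1 is the fixed-sequence result, Theorem 2 of Begnaud *et al.* (2009).

### 3.2. Comparison with the original proof

A small example shows why the truncation must come before the summation, and why it must include the inventory.

**Example 1.** Take one item and one task, which has no inputs and yields one unit per run. There are two periods, with demands 4 and 3, and each allows five runs. Adding (10) over the two periods gives

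$$s_0+5y_1+5y_2\ge7,$$

and truncating these coefficients at 7 changes nothing. With $l=2$, inequalities (11) are instead

$$\min\{s_1,3\}+4\le\min\{s_0,7\}+5y_1,\qquad 3\le\min\{s_1,3\}+3y_2.$$

Their sum yields the echelon inequality $s_0+5y_1+3y_2\ge7$. If inventory were left untruncated, the second inequality would read $s_2+3\le s_1+3y_2$, which fails when five units are made in period 2.

The original proof sums first. It must then recover the period-dependent coefficients $D_{t,l}^r$, and this is why it needs covering constraints for subintervals, an earliest setup and two cases. The two proofs correspond as follows, with each column using the equation numbers of its own paper.

| Step | Begnaud *et al.* (2009) | This paper |
|---|---|---|
| Effect of one task | Property 2, (17)–(19) | (9) |
| Balance in one period | (25) | (10) |
| Relaxation over all intervals | (21)–(24), proved by (26)–(27) | Not needed |
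| Setup coefficients | Two cases and a split at the earliest demand-limited setup, (28)–(31) | The sum of (11) |

The first two steps have the same content in both proofs. The simplification lies in the last two, where a single chain of inequalities now serves every period and every feasible solution.

## 4. Multi-machine MLFP

### 4.1. Formulation

Let $M$ be a finite set of machines. Machine $m$ can perform the tasks in $N_m\subseteq N$, with processing times $\alpha_i^m>0$ and capacities $C_{m,t}\ge0$. The inputs and outputs of a task are the same on every machine. The multi-machine problem, MLFP-m, has variables $x_t^{i,m}\in\mathbb Z_{\ge0}$ and $y_t^{i,m}\in\{0,1\}$ for $i\in N_m$, non-negative inventories, and constraints

$$s_t^h+d_t^h=s_{t-1}^h+\sum_{m\in M}\sum_{i\in N_m}(\sigma^{i,h}-\rho^{i,h})\,x_t^{i,m}, \tag{12}$$

$$\sum_{i\in N_m}\alpha_i^m x_t^{i,m}\le C_{m,t},\qquad x_t^{i,m}\le\lfloor C_{m,t}/\alpha_i^m\rfloor\,y_t^{i,m}. \tag{13}$$

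We write $P(r)=\{(i,m)\mid m\in M,\ i\in O(r)\cap N_m\}$.

### 4.2. Valid inequalities

In Section 3, acyclicity and single outputs served only to supply non-negative weights satisfying (9). We therefore state the multi-machine result for any such weights.

**Theorem 2.** *Consider the MLFP-m, allowing cycles and tasks with several outputs. Let $r\in R$, and let the weights $w_h\ge0$ satisfy*

$$\sum_{h\in R}w_h(\sigma^{i,h}-\rho^{i,h})\le\sigma^{i,r}\qquad\forall i\in N. \tag{14}$$

*Define $e_t$ and $D_{k,l}$ as in (6), with $w_h$ in place of $\delta^{r,h}$. Then, for $1\le k\le l\le T$, every solution satisfies*

$$e_{k-1}+\sum_{t=k}^l\sum_{(i,m)\in P(r)}\min\left\{D_{t,l},\left\lfloor\frac{C_{m,t}}{\alpha_i^m}\right\rfloor\sigma^{i,r}\right\}y_t^{i,m}\ \ge\ D_{k,l}. \tag{15}$$

**Proof.** Add Equations (12) with weights $w_h$ and use (14) and (13). This gives (10), with the sum taken over $(i,m)\in P(r)$ and with $u_t^{i,m}=\lfloor C_{m,t}/\alpha_i^m\rfloor\sigma^{i,r}$. Chain (11) holds with the same change of index, and its sum over $t=k,\dots,l$ gives (15). ∎

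Three choices of weights are of interest.

*Echelon inequalities.* For acyclic systems with single outputs, $w_h=\delta^{r,h}$ satisfies (14) by (9). Then (15) is inequality (39) of Begnaud *et al.* (2009).

*Single-level inequalities.* The weights $w_r=1$ and $w_h=0$ for $h\ne r$ always satisfy (14). Bounding each minimum in (15) by $D_{t,l}$ and exchanging the order of summation gives

$$s_{k-1}^r\ge\sum_{t=k}^l d_t^r\Big(1-\sum_{j=k}^t\sum_{(i,m)\in P(r)}y_j^{i,m}\Big).$$

This is their inequality (38) and, for one machine, their Theorem 1.

*Several outputs.* Suppose that each task has one or more outputs, all of which follow its inputs in some fixed order of the items. Begnaud *et al.* remark that this setting calls for a rule allocating inputs to outputs. Allocation in proportion to output quantity suffices for validity. Put $w_r=1$ and

$$w_g=\min_{i\in O(g)}\frac{\sum_{h\in R}w_h\rho^{i,h}}{\sum_{h\in R}\sigma^{i,h}}\qquad(g\ne r),$$

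with $w_g=0$ if $g\ne r$ and $O(g)$ is empty. Then $\sum_{g\ne r}w_g\sigma^{i,g}\le\sum_h w_h\rho^{i,h}$ for every task $i$, which is (14). For single outputs these weights coincide with (5).

## 5. Conclusions and future extensions

Each echelon inequality follows by adding one-period balances, once every balance has been truncated at the remaining demand. This gives a direct proof of the main theorem of Begnaud *et al.* (2009), and the same proof yields their single-level and multi-machine inequalities. Our results concern validity only. We have not studied which weights in (14) give the strongest cuts, or how the cuts for tasks with several outputs perform in computation.
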